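# The Regret–Queue Length Tradeoff in Two-Sided Markets When Redundant Links Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a two-sided queueing market in which the platform sets prices but does not choose matches. An arriving agent picks a compatible nonempty queue with probability proportional, up to constants, to the $\beta$-th power of its length. Picking a uniformly random waiting partner is the case $\beta=1$, and longest-queue-first is the case $\beta=\infty$. We ask whether prices alone can keep traffic off the links that the fluid optimum does not use. They can, and we determine the cost in queue length. Up to logarithmic factors, regret $T^{1-\gamma}$ requires average queue length $T^{\gamma(1/2+d/\beta)}$, where $d$ is an explicit depth of the acyclic graph formed by the unused links. A policy that learns the demand and supply curves attains this tradeoff for all $\gamma\le\min\{1/2,\,1/(1+d/\beta)\}$. Even with known curves and unlimited queues, a policy that clears the market by time $T$ has regret $\Omega(T^{d/(d+\beta)})$. The exponent $\gamma/2$ of Yang, Varma and Ying [1] is the case $d/\beta=0$.

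## 1 Introduction

In a two-sided queueing market, customers and servers of several types arrive at price-dependent rates and wait for a compatible partner. The platform wants high profit and short queues. Profit is measured by regret against a fluid optimization problem.

Varma et al. [2] introduced this model with known demand and supply curves, and Yang and Ying [3] added learning. Yang, Varma and Ying [1] then obtained regret $\tilde O(T^{1-\gamma})$ with average queue length $\tilde O(T^{\gamma/2})$ for $\gamma\le1/6$. They also proved a matching lower bound for a class of policies on a single link.

The policy of [1] matches every arrival at once if it can. This is harmless there because the fluid optimum is assumed to use every link, and the authors suggest that a redundant link could be detected and deleted. However, redundancy depends on the unknown curves. Moreover, when participants select their own partners, the platform may be unable to forbid a compatible match. A premium server can then take a basic job, although the platform would earn more by saving that server for a premium customer.

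We therefore ask: **can prices do the work of deleting a link, and how long must the queues be?**

Prices can close a link indirectly, by keeping a competing queue so long that arrivals rarely choose the link. That long queue may in turn attract traffic over another redundant link, which must be closed by a still longer queue. We show that this escalation cannot be avoided and we compute its rate. The optimal queue length exponent is
$$\gamma\Big(\frac12+\frac d\beta\Big),$$
where $\beta$ describes how strongly agents favor long queues and $d$ measures how deeply redundant links are chained.

Under longest-queue-first or first-come-first-served matching, redundant links never change the exponent. Under uniformly random choice, one layer of redundant links is free, but two consecutive unprofitable links raise the exponent from $\gamma/2$ to $3\gamma/2$. Four consecutive unprofitable links force regret of order $T^{2/3}$ whatever the queue budget, although they leave the fluid optimum unchanged.

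### 1.1 Related Work

The closest papers are [1, 2, 3]. In each, the platform controls matching, and redundant links are either excluded by assumption or avoided by the matching policy. The square-root law relating loss to queue length goes back to Berry and Gallager [4]. For a single-server queue with controlled arrivals, Qu and Varma [5] recently established it over general state-dependent policies.

A second line of work studies fixed matching rules with exogenous arrivals. Such rules can shrink the stability region [6], greedy rules restrict the attainable matching rates [7], and an extra link can lengthen queues [8]. In our setting the arrival rates are controlled, and the lower bound must hold against every adaptive control.

The decomposition into pools that we use is the Dulmage–Mendelsohn decomposition [9]. It was developed for queues by Afèche, Caldentey and Gupta [10] and by Varma and Maguluri [11], from whom we take the term *redundant*. In [11] the number of pools determines a constant factor in the heavy-traffic delay. Here the arrangement of the pools determines an exponent.

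We also borrow several techniques: randomizing between sampling and queue control [1], shrinking price windows [12], using backlog as a stand-in for dual prices [13], and piecewise linear test functions [14]. To our knowledge, the tradeoff with uncontrolled matching has not been studied before.

## 2 Problem Formulation

The market is that of [1, 3], apart from the matching rule. There is a bipartite graph with customer types $\mathcal I$, server types $\mathcal J$, links $\mathcal E$, and $n$ types in total. Put $\sigma_v=1$ for customers and $\sigma_v=-1$ for servers. All queues start empty.

In slot $t$ the platform sees the history, including the queue lengths $Q_v(t)$, and posts a price $p_v(t)$ from a known compact interval for each type. Given the prices, the arrivals $A_v(t)$ are independent Bernoulli variables with means $a_v(t)=D_v(p_v(t))$. Payments are made on arrival, so the expected profit of a slot with rates $a$ is
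$$\Phi(a)=\sum_v\phi_v(a_v),\qquad \phi_v(x)=\sigma_v\,x\,D_v^{-1}(x).$$

**Assumption 1.** Each $D_v$ maps its price interval bijectively onto $[0,1]$. It is decreasing for customers and increasing for servers, and its derivative is Lipschitz and bounded away from zero.

**Assumption 2.** Each $\phi_v$ is strongly concave.

By posting an extreme price, the platform can *close* a type (rate $0$) or *call* it (rate $1$).

**Matching rule:** The arrivals of a slot are processed one at a time, in a fixed order. An arrival whose compatible queues are all empty joins its own queue. Otherwise it picks a nonempty compatible queue $u$ and leaves with an agent from that queue. Given everything that has happened so far, the probability $\pi_u$ of picking $u$ satisfies
$$\Big(\frac{Q_u}{\Lambda Q_{\max}}\Big)^{\beta}\le\pi_u\le\Big(\frac{\Lambda Q_u}{Q_{\max}}\Big)^{\beta}.\tag{1}$$
Here $Q_u$ is the current length of $u$, $Q_{\max}$ is that of the longest compatible queue, and $\beta\in(0,\infty]$ and $\Lambda>1$ are constants. For $\beta=\infty$, (1) means only that $\pi_u=0$ when $\Lambda Q_u<Q_{\max}$.

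Uniform choice among waiting agents satisfies (1) with $\beta=1$. So does choice weighted by unknown positive affinities between types. The longest-queue-first rule of [1] satisfies (1) with $\beta=\infty$. Under any such rule, two linked queues are never both nonempty, and $\|Q(t+1)-Q(t)\|_1\le n$.

**Baseline:** Let $\mathcal A$ be the set of $a\in[0,1]^n$ that are the vertex totals of some nonnegative flow $x$ on $\mathcal E$. Let $a^*$ be the unique maximizer of $\Phi$ on $\mathcal A$, and let $p^*$ be the corresponding prices. A flow with totals $a^*$ is called optimal.

**Assumption 3.** $0<a_v^*<1$ for every type $v$.

Unlike [1], we do not require an optimal flow to be positive on every link.

**Objectives:** We measure
$$R(T)=\sum_{t=1}^T\mathbb E\big[\Phi(a^*)-\Phi(a(t))\big],\qquad \mathrm{AvgQLen}(T)=\frac1T\sum_{t=1}^T\mathbb E\|Q(t)\|_1 .$$

**Pools and depth:** A link is *active* if some optimal flow uses it, and *redundant* otherwise. A *pool* is a connected component of the active links. It has a customer side and a server side.

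Define the shadow prices $\theta_v=\sigma_v\phi_v'(a_v^*)$ and the reduced costs $r_{ij}=\theta_j-\theta_i$. For each redundant link $(i,j)$, draw an arc from the pool of the customer $i$ to the pool of the server $j$, with length
$$w_{ij}=\begin{cases}1,&r_{ij}>0,\\ 1/2,&r_{ij}=0.\end{cases}$$
Lemma 1 shows that $r_{ij}\ge0$ and that this digraph is acyclic. Let $\mathrm{in}(P)$ and $\mathrm{out}(P)$ be the greatest lengths of paths ending and starting at pool $P$, allowing the empty path. Set
$$d=\max_P\min\{\mathrm{in}(P),\mathrm{out}(P)\},\qquad \kappa=\frac12+\frac d\beta,\qquad \gamma^*=\frac1{1+d/\beta}.$$

**Notation:** A set in a subscript denotes a sum, as in $Q_S=\sum_{v\in S}Q_v$. The neighborhood of $S$ is $\mathcal N(S)$, and $X_{ij}(t)$ counts the matches on $(i,j)$ in slot $t$. We write $\Delta Y(t)=Y(t+1)-Y(t)$, and $\mathbb E_t$ for expectation given the history before slot $t$. The positive constants $c,C$ may change from line to line. They, and the meaning of "sufficiently large $T$", depend on the instance and on $\beta,\Lambda,\gamma$.

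## 3 Main Results

Assumptions 1–3 and condition (1) are in force throughout.

**Theorem 1.** *Fix $0<\gamma\le\min\{1/2,\gamma^*\}$. The policy of Section 4 is given only the graph, the price intervals, $T$, $\gamma$ and $\beta$. For sufficiently large $T$ it has*
$$R(T)=\tilde O(T^{1-\gamma}),\qquad \mathrm{AvgQLen}(T)\le T^{\gamma\kappa}+1 .$$
*With probability at least $1-T^{-2}$, it keeps $\|Q(t)\|_1\le T^{\gamma\kappa}$ for all $t$ and ends with $Q(T+1)=0$. If the curves are known, the same holds for every $\gamma\in(0,1)$ with $\gamma\le\gamma^*$.*

**Theorem 2.** *There are $c,\varepsilon_0>0$ such that the following holds for all $T$ and all $\varepsilon\in(0,\varepsilon_0]$. If a pricing policy, which may know the curves, has $R(T)\le\varepsilon T$ and $\mathbb E\|Q(T+1)\|_1\le\varepsilon T$, then*
$$\mathrm{AvgQLen}(T)\ge c\,\varepsilon^{-\kappa}\qquad\text{and}\qquad \varepsilon\ge c\,T^{-\gamma^*}.$$

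The proofs are in Appendices B and C.

**Near-optimal tradeoff:** Taking $\varepsilon=T^{-\gamma}$ shows that the queue length in Theorem 1 is optimal up to logarithmic factors on every instance. It also shows that the restriction $\gamma\le\gamma^*$ is necessary.

The restriction $\gamma\le1/2$ comes from learning. It corresponds to the usual $\sqrt T$ barrier in pricing [15], which we do not reprove here. When $d\ge\beta$ it is not binding, and the two theorems describe the whole frontier. Applying them at $\gamma=\gamma^*$ gives the endpoint.

**Corollary 1.** *Suppose $d\ge\beta$. Among policies with $\mathbb E\|Q(T+1)\|_1\le1$ and no other queue constraint, the least regret is $\tilde\Theta(T^{d/(d+\beta)})$, whether or not the curves are known.*

**Where the exponent comes from:** A loss of $\varepsilon$ per slot allows rate adjustments of size $\sqrt\varepsilon$. Each pool therefore usually holds at least $\varepsilon^{-1/2}$ agents, up to a constant.

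Suppose pool $P$ holds customers and has an arc to $P'$. Servers of $P'$ choose those customers at a rate of about $(Q_P/Q_{P'})^\beta$. This rate must be $O(\varepsilon)$ if the link has positive reduced cost. Otherwise it must be $O(\sqrt\varepsilon)$, because prices have to compensate for it. So each arc multiplies the backlog by $\varepsilon^{-w/\beta}$.

If $P$ holds servers, the same growth runs backward along the arcs. The platform can choose which side of $P$ waits, and this explains the minimum in the definition of $d$.

**The terminal condition:** Some such condition is needed for the regret floor, since a platform could otherwise charge customers and never serve them. For small $\gamma$ it is automatic. The total backlog moves by at most $n$ per slot, so
$$\mathbb E\|Q(T+1)\|_1\le n+\sqrt{2nT\,\mathrm{AvgQLen}(T)}.$$
Hence, for $\gamma\le1/(2+\kappa)$, regret $O(T^{1-\gamma})$ forces $\mathrm{AvgQLen}(T)=\Omega(T^{\gamma\kappa})$ with no terminal condition.

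**Comparison with [1]:** The setting of [1] has $d=0$ and $\beta=\infty$. There, under strong concavity, Theorem 1 extends the range of $\gamma$ from $1/6$ to $1/2$ and needs no initial balanced prices. It bounds the maximum queue by $T^{\gamma/2}$ with high probability, whereas [1] gives a deterministic bound of $T^\gamma$. Theorem 2 extends the lower bound of [1] from one link to all graphs, and from the second moment of the queue length to the first.

The next result, proved in Appendix D, covers a common rule that does not satisfy (1).

**Proposition 1.** *If each arrival is matched with the compatible agent who has waited longest, then Theorems 1 and 2 hold with $\beta=\infty$.*

## 4 Algorithm

The policy has four stages: survey, fill, main and drain. Put
$$\ell=\lceil\ln T\rceil,\qquad \tau=\lceil T^{(1-\gamma)/2}\rceil,\qquad T'=T-3\tau^2 .$$
The main stage has $T'$ slots, which we number $t=0,\dots,T'-1$ here and in Appendices B and D. Each other stage has $\tau^2$ slots, during which types are closed unless stated otherwise. Define
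$$s_t=\tau+\min\{t,T'-t\},\qquad \alpha_t=\ell^{\,n+3}s_t^{-\gamma/2},\qquad b_k=\ell^{\,n+2}(2^k\tau)^{-\gamma/2}.$$
If a step below cannot be carried out, for instance because samples are missing or a price is out of range, the policy closes all types permanently.

### 4.1 Fitting Prices

The routine $\mathrm{Fit}(g)$ receives a price window $W_v$ for each type. Each window carries a uniform grid that includes its endpoints and has spacing in $[g/2,g]$. The routine averages the first $\lceil g^{-4}\rceil$ observations at each grid point and interpolates linearly to obtain $\hat D_v$. It returns a maximizer $(\hat p,\hat a)$ of
$$\sum_v\sigma_vp_va_v\quad\text{subject to}\quad a\in\mathcal A,\quad p_v\in W_v,\quad |a_v-\hat D_v(p_v)|\le\ell g^2 .\tag{2}$$
The routine is called $O(\log T)$ times. We make no claim about its computational cost.

### 4.2 Finding the Pools and Their Targets

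**(1) Survey:** Run $\mathrm{Fit}(b_0/\ell)$ on the full price intervals. Each observation takes two slots. In the first, a single type is offered a grid price. In the second, if an agent arrived, a compatible type is called to clear it.

**(2) Classify the links:** Declare $(i,j)$ redundant if some $S\subseteq\mathcal I$ has $i\notin S$, $j\in\mathcal N(S)$ and $|\hat a_{\mathcal N(S)}-\hat a_S|\le1/\ell$. Put $\hat\theta_v=\hat p_v+\hat a_v/\hat D_v'(\hat p_v)$, using either slope at a grid point. Give a redundant link length $1$ if $\hat\theta_j-\hat\theta_i>1/\ell$, and length $1/2$ otherwise. Compute the pools, $\mathrm{in}$, $\mathrm{out}$ and $d$ from this classification.

**(3) Choose who waits:** The *holding side* $H_P$ of pool $P$ is its customer side if $\mathrm{out}(P)\le\mathrm{in}(P)$, and its server side otherwise. The height and target backlog of $P$ are
$$h_P=d-\min\{\mathrm{in}(P),\mathrm{out}(P)\},\qquad q_P(t)=\ell^{\,2+2h_P}\,\alpha_t^{-1-2h_P/\beta}.\tag{3}$$

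**(4) Fill:** Call each $v\in H_P$ during the last $\lfloor q_P(0)/|H_P|\rfloor$ slots of the fill stage.

### 4.3 Tracking the Targets

Epoch $k\ge0$ of the main stage consists of the slots with $2^k\tau\le\tau+t<2^{k+1}\tau$. In each slot, a fair coin selects Step (1) or Step (2).

**(1) Sample:** Each type posts the next point, in cyclic order, of the grid $\hat p_v+(b_k/\ell)\{-\ell,\dots,\ell\}$.

**(2) Steer:** Each $v\in H_P$ posts $\hat p_v+\sigma_v\alpha_t$ if $Q_{H_P}(t)\ge q_P(t)$, and $\hat p_v-\sigma_v\alpha_t$ otherwise. Every other type posts $\hat p_v$.

**(3) Refit:** When epoch $k$ is complete, update $\hat p$ by running $\mathrm{Fit}(b_k/\ell)$ on that epoch's samples, with $W_v=[\hat p_v-b_k,\hat p_v+b_k]$.

In each slot of the drain stage, the policy calls one neighbor of a nonempty queue, until no agent is left. With known curves, it uses the true pools and $\hat p=p^*$, and omits all fitting.

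The policy steers only one total per pool. The agents' own choices keep the individual holding queues of a pool within constant factors of each other, so the choice probabilities never have to be learned.

## 5 An Example

Consider $m$ quality tiers, where customer $k$ is compatible with server $k$ and, as an upgrade, with server $k+1$. In tier $k$, let the customer price at rate $\lambda$ be $k+2(1-\lambda)$ and the server price at rate $\mu$ be $k+2\mu$.

The optimal flow is $1/4$ on each link $(k,k)$, and both types in tier $k$ have shadow price $k+1$. Each upgrade link has reduced cost $1$. The pools are therefore the tiers, and $d=\lfloor(m-1)/2\rfloor$. Under uniformly random choice we obtain the following orders, up to logarithmic factors.

| Tiers | Queue length at regret $T^{1-\gamma}$ | At $\gamma=1/6$ | Least regret when the market must clear |
|---|---|---|---|
| 1 or 2 | $T^{\gamma/2}$ | $T^{1/12}$ | at most $T^{1/2}$ |
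| 3 or 4 | $T^{3\gamma/2}$ | $T^{1/4}$ | $T^{1/2}$ |
| 5 or 6 | $T^{5\gamma/2}$ | $T^{5/12}$ | $T^{2/3}$ |
| 7 or 8 | $T^{7\gamma/2}$ | $T^{7/12}$ | $T^{3/4}$ |

The policy makes customers wait in the upper tiers and servers wait in the lower tiers. Deleting the upgrade links, or switching to first-come-first-served, restores the first row for every $m$.

## Appendix A. Preliminary Lemmas

The first lemma collects standard facts (compare [9, 11]). We include a proof for completeness.

**Lemma 1.**

(a) *Every link has $r_{ij}\ge0$, with equality on active links. Also $\sum_v\sigma_v\theta_va_v^*=0$.*

(b) *A link $(i,j)$ is redundant if and only if some $S\subseteq\mathcal I$ has $i\notin S$, $j\in\mathcal N(S)$ and $a^*_S=a^*_{\mathcal N(S)}$.*

(c) *The pool digraph has no loops or directed cycles.*

(d) *The two sides of a pool have equal total rate under $a^*$. There is $\delta>0$ such that $a^*_{\mathcal N(S)\cap P}\ge a^*_S+\delta$ whenever $S$ is a nonempty proper subset of a side of a pool $P$.*

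*Proof.* By averaging, choose an optimal flow $x$ that is positive on every active link. The derivative of profit in $x_{ij}$ is $-r_{ij}$. Any coordinate can be increased, because all $a_v^*<1$, and an active coordinate can also be decreased. This gives the signs in (a), and then $\sum_v\sigma_v\theta_va_v^*=-\sum r_{ij}x_{ij}=0$.

Form a digraph on types with an arc $i\to j$ for every link and an arc $j\to i$ for every active link. No redundant link lies on a directed cycle, since pushing a little flow around that cycle would give an optimal flow that uses the link. Each pool is strongly connected, so (c) follows.

Given a redundant link $(i,j)$, let $S$ be the set of customers reachable from $j$. Then $i\notin S$. Also $j\in\mathcal N(S)$, because $a_j^*>0$ gives $j$ an active link. Every active link at $\mathcal N(S)$ ends in $S$, so $a_S^*=a^*_{\mathcal N(S)}$. Conversely, this equality forces all flow at $\mathcal N(S)$ to come from $S$ in every optimal flow. This proves (b).

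All flow of a pool stays inside it, which gives the first claim in (d). If $S$ is a nonempty proper subset of a side $H$, connectivity gives an active link between $\mathcal N(S)\cap P$ and $H\setminus S$. So the least value of $x$ on an active link serves as $\delta$. ∎

**Lemma 2.** *There is a function $B$ with $c\|a-a^*\|_1^2\le B(a)\le C\|a-a^*\|_1^2$ such that every policy satisfies*
$$R(T)=\mathbb E\sum_{t=1}^T\Big[B(a(t))+\sum_{(i,j)\in\mathcal E}r_{ij}X_{ij}(t)\Big]-\sum_v\sigma_v\theta_v\,\mathbb EQ_v(T+1).$$

*Proof.* Let $B(a)=\Phi(a^*)+\nabla\Phi(a^*)\cdot(a-a^*)-\Phi(a)$. Assumptions 1 and 2 give the two bounds. By Lemma 1(a),
$$\Phi(a^*)-\Phi(a)=B(a)-\sum_v\sigma_v\theta_va_v .$$
Sum over $t$, and use that every arrival is either matched or still waiting at time $T+1$. ∎

Define the *disturbance* in slot $t$ by
$$e(t)=\mathbb E_t\Big[\|a(t)-a^*\|_1+\sum_{(i,j)\text{ redundant}}X_{ij}(t)\Big].$$
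Fix $\rho\in(0,1/(4n))$ with $10\Lambda\rho<1$ and $n^2(10\Lambda\rho)^\beta\le\delta/2$. Put
$$\omega_0=0,\qquad\omega_k=\rho+\dots+\rho^k,\qquad\xi=\rho^{n+1}.$$
A nonempty subset $S$ of a side $H$ of a pool is *dominant* in slot $t$ if, for some $y\ge n/\rho$, we have $Q_v(t)\ge y$ on $S$ and $Q_u(t)\le4\rho y$ on $H\setminus S$.

**Lemma 3.** *If $S\subseteq H$ is dominant in slot $t$, then*
$$\mathbb E_t\Delta Q_S(t)\le e(t)-\tfrac\delta2\,\mathbf 1\{S\ne H\}.$$

*Proof.* Let $P$ be the pool. Throughout the slot, queues in $S$ have length at least $y/2$ and queues in $H\setminus S$ have length at most $5\rho y$. So every arrival of a type in $\mathcal N(S)\cap P$ is matched at once. It picks a queue in $S$, picks a queue in $H\setminus S$, or uses a redundant link.

By (1), the second option has probability at most $n(10\Lambda\rho)^\beta$, and it is impossible if $S=H$. Therefore
$$\mathbb E_t\Delta Q_S\le a_S^*-a^*_{\mathcal N(S)\cap P}+e(t)+n^2(10\Lambda\rho)^\beta\,\mathbf 1\{S\neq H\}.$$
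Now apply Lemma 1(d). ∎

## Appendix B. Proof of Theorem 1

Throughout, $T$ is sufficiently large, and every $o(\cdot)$ is uniform in $t$. We have $\max_t\alpha_t\to0$, and $b_k\le2\alpha_t/\ell$ during epoch $k$. Since $2d\le n$ and $2\kappa\ge1$, the targets (3) for the true pools satisfy
$$\ell^2/\alpha_t\le q_P(t)\le s_t^{\gamma\kappa}/\ell .\tag{4}$$
The condition $\gamma\le\gamma^*$ says that $\gamma\kappa-1\le-\gamma/2$. Hence
$$|\Delta q_P(t)|\le Cq_P(t)/s_t\le Cs_t^{-\gamma/2}=o(\alpha_t).\tag{5}$$

### B.1 The Event of Concentration

Let $\mathcal G$ be the event that the following three statements hold.

1. In every complete epoch, at least a quarter of the slots are sampling slots.
2. Every sample mean used by a call $\mathrm{Fit}(g)$ is within $\ell g^2/2$ of the true rate.
3. For every set $S$ of types and all $0\le t_0<t_1\le T'$,
$$\Big|\sum_{t=t_0}^{t_1-1}\big(\Delta Q_S(t)-\mathbb E_t\Delta Q_S(t)\big)\Big|\le\ell^{3/4}\sqrt{t_1-t_0}.$$

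By Hoeffding's inequality, a given epoch violates statement 1 with probability at most $e^{-\tau/8}$. Each grid is fixed before it is sampled, so the successive observations at a grid point are conditionally i.i.d. A given mean therefore violates statement 2 with probability at most $2e^{-\ell^2/2}$. By Azuma's inequality, each instance of statement 3 fails with probability at most $2e^{-c\ell^{3/2}}$. A union bound gives $\mathbb P(\mathcal G)\ge1-T^{-3}$.

### B.2 Bounding the Estimation Error

**Lemma 4.** *On $\mathcal G$, the survey finds the true pools and arc lengths, every fit can be carried out, and $\|\hat p-p^*\|_\infty\le b_k$ throughout epoch $k$.*

*Proof.* We first count samples. The survey needs $O((\ell/b_0)^5)=O(\tau^{5\gamma/2})$ slots, which is less than $\tau^2$. Epoch $k$ needs $(2\ell+1)\lceil(\ell/b_k)^4\rceil\le2^k\tau/4$ sampling slots. These are the only uses of $\gamma\le1/2$.

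Now consider a call $\mathrm{Fit}(g)$ with $p^*_v\in W_v$ for all $v$. Interpolation adds an error of $O(g^2)$, so $|\hat D_v-D_v|\le\ell g^2$ on $W_v$. Thus $(p^*,a^*)$ is feasible for (2).

The maximizer has $|\hat a_v-D_v(\hat p_v)|\le2\ell g^2$, and hence $|D_v^{-1}(\hat a_v)-\hat p_v|\le C\ell g^2$. It follows that
$$\Phi(\hat a)\ge\sum_v\sigma_v\hat p_v\hat a_v-C\ell g^2\ge\Phi(a^*)-C\ell g^2 .$$
Since $\hat a\in\mathcal A$, strong concavity gives
$$\|\hat a-a^*\|_1+\|\hat p-p^*\|_1\le C\sqrt\ell\,g .$$
For $g=b_k/\ell$ the right side is at most $b_k/2\le b_{k+1}$. Starting from the survey, induction gives the price bound. As $p^*$ is interior, all posted prices are in range.

In the survey, the slope $\hat D_v'(\hat p_v)$ is within $C\ell g=Cb_0$ of $D_v'(p_v^*)$. Since $\theta_v=p_v^*+a_v^*/D_v'(p_v^*)$, both $\hat a$ and $\hat\theta$ have error $O(b_0)=o(1/\ell)$. The finitely many nonzero values of $r_{ij}$ and $|a^*_{\mathcal N(S)}-a_S^*|$ all exceed $2/\ell$. By Lemma 1(b), the classification is correct. ∎

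### B.3 Bounding the Traffic on Redundant Links

**Lemma 5.** *Suppose a redundant link of length $w$ joins a holding type $u\in P$ to a type $v\in P'$. Then $v$ is not a holding type, and $h_{P'}\ge h_P+w$.*

*Proof.* If $u$ is a customer, the arc runs from $P$ to $P'$, and
$$\mathrm{out}(P')+w\le\mathrm{out}(P)\le\mathrm{in}(P)<\mathrm{in}(P').$$
So $P'$ holds customers, and $h_{P'}-h_P=\mathrm{out}(P)-\mathrm{out}(P')\ge w$. If $u$ is a server, then
$$\mathrm{in}(P')+w\le\mathrm{in}(P)<\mathrm{out}(P)<\mathrm{out}(P'),$$
and the conclusion follows in the same way. ∎

In particular, no two holding types are linked, so no matches occur during the fill stage.

For a pool $P$, write $m=|H_P|$ and $z(t)=q_P(t)/\omega_m$. Its *gauges* are the processes
$$Q_S(t)-\omega_{|S|}z(t)\quad(S\subseteq H_P)\qquad\text{and}\qquad q_P(t)-Q_{H_P}(t).$$
Call time $t$ *safe* if:

- the classification is correct and $\|\hat p-p^*\|_\infty\le b_k$ for the current epoch $k$;
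- all non-holding queues are empty;
- in every pool, every gauge is at most $\xi z(t)$.

Safety is determined by the history before slot $t$.

**Lemma 6.** *Suppose $t$ is safe. Then:*

(a) *$c\,q_P(t)\le Q_v(t)\le Q_{H_P}(t)\le2q_P(t)$ for $v\in H_P$, and the non-holding queues stay empty during the slot.*

(b) *$\mathbb E_tX_{ij}(t)=o(\alpha_t^{2w_{ij}})$ for each redundant link.*

(c) *Every gauge $Y$ with $Y(t)>0$ has $\mathbb E_t\Delta Y(t)\le-c\alpha_t$.*

*Proof.* (a) The gauge bounds give
$$Q_v=Q_{H_P}-Q_{H_P\setminus\{v\}}\ge(\rho^m-2\xi)z\ge\rho^mz/2$$
and $Q_{H_P}\le(\omega_m+\xi)z\le2q_P$. By (4), the holding queues are too long to empty within a slot. Every non-holding type has a holding neighbor in its own pool, so its arrivals are matched at once.

(b) By (a), a redundant link is used only when an arrival of a non-holding type $v\in P'$ picks a holding type $u$ in another pool $P$. The type $v$ also has a neighbor in $H_{P'}$. By (1), (a) and Lemma 5, the probability of this choice is at most
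$$(Cq_P/q_{P'})^\beta\le(C/\ell)^\beta\alpha_t^{2w}.$$
For $\beta=\infty$ the probability is zero, because $q_P/q_{P'}\le1/\ell$.

(c) By (b), the redundant traffic is $o(\alpha_t)$, and so $e(t)\le C\alpha_t$. Also
$$\mathbb E_t\Delta Q_{H_P}=\mathbb E_t\big[a_{H_P}(t)-a_{P\setminus H_P}(t)\big]+o(\alpha_t).$$
In a sampling slot the bracket is $O(b_k)=o(\alpha_t)$, by Lemma 1(d). In a steering slot it has size at least $c\alpha_t$ and points toward the target, by Assumption 1. Together with (5), this handles the two gauges $\pm(Q_{H_P}-q_P)$.

Next let $Y=Q_S-\omega_kz>0$, where $0<k=|S|<m$. Compare $Y$ with the gauges of $S\setminus\{v\}$ and $S\cup\{u\}$, for $v\in S$ and $u\in H_P\setminus S$. This gives
$$Q_v\ge(\rho^k-\xi)z\ge\rho^kz/2,\qquad Q_u\le(\rho^{k+1}+\xi)z\le2\rho^{k+1}z .$$
So $S$ is dominant. Lemma 3 and (5) give $\mathbb E_t\Delta Y\le-\delta/2+C\alpha_t\le-c\alpha_t$. ∎

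### B.4 Bounding the Queue Lengths

We claim that on $\mathcal G$ every time $0\le t\le T'$ is safe. Concavity of $k\mapsto\omega_k$ gives $k/m\le\omega_k/\omega_m$. So after the fill stage every gauge is at most $n$, and time $0$ is safe.

Suppose $t_1$ is the first unsafe time. By Lemmas 4 and 6(a), some gauge has
$$Y(t_1)>\xi z(t_1)\ge c\ell^2/\alpha_{t_1}.$$
Let $t_0$ be least such that $Y>0$ on $[t_0,t_1]$. Gauges move by at most $n+1$ per slot, so $Y(t_0)\le n+1$ and $K=t_1-t_0\ge1$. Lemma 6(c) and statement 3 in the definition of $\mathcal G$ give
$$\frac{c\ell^2}{\alpha_{t_1}}+c\sum_{t=t_0}^{t_1-1}\alpha_t\le n+1+\ell^{3/4}\sqrt K.\tag{6}$$

If $K\le s_{t_1}$, then $s_t\le2s_{t_1}$ and $\alpha_t\ge\alpha_{t_1}/2$ on this interval. By the AM–GM inequality, the left side of (6) is at least $c\ell\sqrt K$.

If $K>s_{t_1}$, then $s_t\le2K$ and $\alpha_t\ge\ell/\sqrt{2K}$. The left side is again at least $c\ell\sqrt K$.

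Both cases contradict (6) for large $T$, which proves the claim.

By Lemma 6(a) and (4), on $\mathcal G$ the total backlog never exceeds $T^{\gamma\kappa}$. It is at most $\tau$ when the main stage ends, so the drain stage clears it. Off $\mathcal G$ it is at most $nT$. This proves the queue length statements.

### B.5 Bounding the Regret

Apply Lemma 2. The three short stages contribute $O(\tau^2)$. Only links of length $1$ have $r_{ij}>0$, so by Lemma 6(b) a safe slot contributes at most $C\alpha_t^2$ in conditional expectation. Unsafe slots and terminal backlog occur only off $\mathcal G$ and contribute $O(1)$ in total. Hence
$$R(T)\le C\tau^2+C\sum_{t<T'}\alpha_t^2=O\big(\ell^{\,2n+6}T^{1-\gamma}\big).$$
With known curves Lemma 4 is not needed, and the rest of the proof uses only $0<\gamma<1$ and $\gamma\le\gamma^*$. ∎

## Appendix C. Proof of Theorem 2

Write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ when the slot $t$ is also drawn uniformly from $\{1,\dots,T\}$.

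### C.1 Small Regret Implies Small Disturbance

Lemma 2 and the two hypotheses give $\bar{\mathbb E}\|a(t)-a^*\|_1^2\le C\varepsilon$. They also give $\bar{\mathbb E}X_{ij}\le C\varepsilon$ whenever $r_{ij}>0$.

For any redundant link $(i,j)$, take $S$ from Lemma 1(b). The matches at $\mathcal N(S)$ include all matches at $S$ and, separately, all matches on $(i,j)$. Therefore
$$\sum_tX_{ij}(t)\le\sum_t\big(A_{\mathcal N(S)}(t)-A_S(t)\big)+Q_S(T+1).$$
Since $a^*_S=a^*_{\mathcal N(S)}$, the right side has mean at most $CT\sqrt\varepsilon$. In summary,
$$\bar{\mathbb E}X_{ij}\le C\varepsilon^{w_{ij}}\ \text{ for each redundant link},\qquad\bar{\mathbb E}\,e(t)\le C\sqrt\varepsilon.\tag{7}$$

### C.2 Every Pool Is Usually Far from Balance

Fix a pool $P$ and let $Z=Z_P=\sum_{v\in P}\sigma_vQ_v$. A match inside $P$ leaves $Z$ unchanged. So $\Delta Z$ differs from $\sum_{v\in P}\sigma_vA_v$ by at most the number of redundant matches in the slot.

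Fix one type $v\in P$. Given the prices and the other arrivals, the last sum is nonzero with probability at least $\min\{a_v,1-a_v\}$. With $c_0=\min_v\min\{a_v^*,1-a_v^*\}$, we obtain
$$|\Delta Z|\le n,\qquad|\mathbb E_t\Delta Z|\le e(t),\qquad\mathbb E_t(\Delta Z)^2\ge c_0-e(t).\tag{8}$$

For $y\ge n$, let $\psi(x)=\sqrt{x^2+y^2}$. This function is convex and $1$-Lipschitz, and $\psi''\ge1/(12y)$ on $[-2y,2y]$. By (8),
$$\mathbb E_t\Delta\psi(Z)\ge-2e(t)+\frac{c_0}{24y}\mathbf 1\{|Z|\le y\}.$$
Summed over $t$, the left side has mean at most $\mathbb E|Z(T+1)|\le\varepsilon T$. With (7), this gives
$$\bar{\mathbb P}(|Z|\le y)\le Cy\sqrt\varepsilon.\tag{9}$$
Since $Z(1)=0$, the case $y=n$ also gives $1/T\le C\sqrt\varepsilon$.

From now on let $y=\eta/\sqrt\varepsilon$. We first choose the constant $\eta\in(0,1)$ small. We then choose $\varepsilon_0$ small, so that $y$ is as large as needed.

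### C.3 Every Pool Is Usually Stocked on One Side

Call $P$ *stocked* if $|Z|>y$ and every queue on one of its sides has length at least $\rho^n|Z|/2$. The other side is then empty, so $Q_P=|Z|$.

**Lemma 7.** *For suitable $\eta$ and $\varepsilon_0$, each pool has $\bar{\mathbb P}(\text{not stocked})\le1/(4n)$.*

*Proof.* Let $S$ range over the subsets of either side of $P$, including the empty set. Put $M=\sqrt y\ge2n$ and
$$Y_S=Q_S-\omega_{|S|}|Z|,\qquad L=M\ln\sum_Se^{Y_S/M},\qquad\nu_S=e^{(Y_S-L)/M}.$$
Then $L\ge0$, $L(1)\le CM$, $\sum_S\nu_S=1$ and $|\Delta Y_S|\le2n$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\Delta L\le\sum_S\nu_S\Delta Y_S+4n^2/M.\tag{10}$$

Suppose $|Z|>y$. Call $S$ *leading* if $Y_S\ge\max_{S'}Y_{S'}-\xi|Z|$. The sets that are not leading have total weight at most $Ce^{-\xi M}\le C/M$.

The empty set is not leading. If it were, comparison with singletons would bound every queue of $P$ by $2\rho|Z|$, which is impossible since $2n\rho<1$.

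Let $S$ be a leading set of size $k$. Removing or adding one element shows that $Q_v\ge\rho^k|Z|/2$ on $S$ and $Q_u\le2\rho^{k+1}|Z|$ on the rest of its side. So $S$ is dominant. If $S$ is a whole side, then $P$ is stocked.

The sign of $Z$ cannot change in this slot, so (8) gives $\big|\mathbb E_t\Delta|Z|\big|\le e(t)$. By Lemma 3, every leading set therefore has
$$\mathbb E_t\Delta Y_S\le2e(t)-\tfrac\delta2\mathbf 1\{P\text{ not stocked}\}.$$

Combining this with (10), and using $\Delta L\le2n$ when $|Z|\le y$, we get in every state
$$\mathbb E_t\Delta L\le-\tfrac\delta2\mathbf 1\{P\text{ not stocked}\}+C\,\mathbf 1\{|Z|\le y\}+2e(t)+C/M .$$
Average over $t$ and apply (7) and (9):
$$\bar{\mathbb P}(P\text{ not stocked})\le C\big(\eta+\sqrt\varepsilon+1/M+M/T\big).$$
Here $C$ does not depend on $\eta$, and $M/T\le C\varepsilon^{1/4}$. Choosing $\eta$ and then $\varepsilon_0$ proves the lemma. ∎

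### C.4 Backlogs Multiply Along Redundant Links

By (7), Markov's inequality and Lemma 7, there is a constant $C_1$ such that the following all hold with $\bar{\mathbb P}$-probability at least $1/2$:

- every pool is stocked;
- $e(t)\le C_1\sqrt\varepsilon$;
- $\mathbb E_tX_{ij}(t)\le C_1\varepsilon^{w_{ij}}$ for every redundant link.

Fix such a slot and history. We show that some pool has $|Z_P|\ge c\varepsilon^{-\kappa}$. For $\beta=\infty$ this follows from $|Z_P|>y$, so assume $\beta<\infty$.

Suppose a redundant link of length $w$ joins $u\in P$ to $v\in P'$, and that $Q_u>0$. Then $Q_v=0$, so $P$ and $P'$ are stocked on the same side of the market.

Let $\bar Q$ be the greatest length of a queue compatible with $v$ at the start of the slot. Every nonempty queue has length at least $\rho^ny/2\ge2n$, so it changes by at most a factor of two within the slot. An empty queue reaches length at most one. Type $v$ arrives with conditional probability at least $a_v^*-e(t)\ge a_v^*/2$. The lower bound in (1) therefore gives
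$$\mathbb E_tX_{u'v}(t)\ge c\,(Q_{u'}/\bar Q)^\beta\quad\text{for every neighbor }u'\text{ of }v.\tag{11}$$

First apply (11) to a neighbor with $Q_{u'}=\bar Q$. That link is used at rate at least $c>C_1\sqrt\varepsilon$, so it is active. Hence $u'\in P'$ and $\bar Q\le Q_{P'}$.

Next apply (11) to $u$. Since $Q_u\ge\rho^nQ_P/2$, we obtain $c\,(Q_P/Q_{P'})^\beta\le C_1\varepsilon^w$, that is,
$$Q_{P'}\ge c\,\varepsilon^{-w/\beta}Q_P.\tag{12}$$

Now take a pool with $\min\{\mathrm{in},\mathrm{out}\}=d$. If it is stocked with customers, iterate (12) along a longest path leaving it. If it is stocked with servers, iterate (12) backward along a longest path entering it. In either case the path has length at least $d$ and at most $n$ arcs. The pool reached has
$$|Z_P|=Q_P\ge c\,\varepsilon^{-d/\beta}y\ge c\,\varepsilon^{-\kappa}.$$
Consequently
$$\mathrm{AvgQLen}(T)\ge\bar{\mathbb E}\sum_P|Z_P|\ge c\,\varepsilon^{-\kappa}.\tag{13}$$

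### C.5 The Regret Floor

Split $Z_P$ into its accumulated drift and a martingale. By (7) and (8),
$$\mathbb E|Z_P(t)|\le CT\sqrt\varepsilon+n\sqrt T\qquad\text{for all }t\le T.$$
Comparison with (13) shows that either $\varepsilon^{-\kappa-1/2}\le CT$ or $\varepsilon^{-2\kappa}\le CT$. The second inequality implies the first, because $\kappa\ge1/2$. Since $\kappa+1/2=1/\gamma^*$, we conclude that $\varepsilon\ge cT^{-\gamma^*}$. ∎

## Appendix D. Proof of Proposition 1

Sections C.1, C.2 and C.5 do not use (1). For $\kappa=1/2$, inequality (13) follows directly from (9) with $\eta$ small. This proves the lower bound.

Appendix B uses (1) only in safe slots. Put $a_0=\min_va_v^*/4$, and add one requirement to the definition of a safe time $t$: for every integer $K\in[\ell^2,t]$, each holding type had at least $a_0K$ arrivals in the preceding $K$ slots.

Add to $\mathcal G$ the event that, in every main-stage window of length $K\ge\ell^2$, each type's arrival count is within $a_0K$ of the sum of its rates. By Azuma's inequality, we still have $\mathbb P(\mathcal G)\ge1-T^{-3}$. By Lemma 4, all main-stage rates on $\mathcal G$ exceed $2a_0$, so the new requirement always holds on $\mathcal G$.

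It remains to verify (1) in a safe slot, with $\beta=\infty$ and $\Lambda=4/a_0$. The proof of Lemma 6(a) does not use (1). It shows that throughout the slot only holding queues are nonempty, and that each has length at least $\ell^2$.

The waiting agents of a holding type $u$ are its $Q_u$ most recent arrivals. Let $K=\lceil Q_u/a_0\rceil$. If $K\le t$, the oldest of them has waited at most $K$ slots. If $K>t$, it has waited at most $t+Q_u$ slots, because the fill arrivals occupy the final consecutive slots of that stage. In both cases its wait is at most $K+Q_u\le3Q_u/a_0$.

Each type has at most one arrival per slot, so the oldest agent in the longest compatible queue has waited at least $Q_{\max}-1$ slots. If $\Lambda Q_u<Q_{\max}$, this exceeds $3Q_u/a_0$, and queue $u$ is not chosen. Thus (1) holds in safe slots, and Appendix B applies. ∎
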